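\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\opt}{\mathrm{opt}}

\title{Patrolling Grids with Optimal Period and Two Bits of Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amir, Rabinovich and Bruckstein showed that an agent with $1$ bit of memory and sensing range $V=1$ can patrol any $d$-dimensional grid graph $\Q$, reaching all vertices within $2|\Q|$ steps. We determine what it takes to remove the factor $2$. For every $d\ge2$, an agent with $2$ bits and $V=2$ that is told one axis of even length, or that none exists, converges from any position and state to a shortest closed walk through all vertices. This walk is a Hamiltonian cycle if $|\Q|$ is even and has $|\Q|+1$ steps otherwise. Neither resource can be reduced: with $1$ bit, no fixed sensing range suffices on large three-dimensional grids, and with $V=1$, no fixed amount of memory suffices on large planar grids of even order. For $V\ge2$ and grids of even order with no side length between $2V+2$ and $2V+5$, we determine exactly whether $0$, $1$ or $2$ bits are needed. Finally, for $1$-bit agents that know nothing about the side lengths, we show that the factor $2$ is asymptotically optimal when $V=1$, but drops to $1+o(1)$ as the sides grow when $V=2$.
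\end{abstract}

\section{Introduction}

A patrolling agent must return to every vertex of its environment again and again. Two costs are attached to this task: the memory the agent carries, and the time it takes to complete a round. For grid graphs, the first cost was determined by Amir, Rabinovich and Bruckstein \cite{ARB}. They characterized the grids that a memoryless agent can patrol, and proved that $1$ bit and sensing range $1$ suffice for every grid $\Q$ in every dimension. Their time bound is $2|\Q|$, about twice the length of a shortest round. This work is about the second cost.

Specifically, let $\R$ be an agent that has a compass, keeps $b$ bits between steps, and sees the grid up to Manhattan distance $V$. Which $b$ and $V$ allow $\R$ to settle into a \emph{shortest} patrol route? The familiar zig-zag through a $d$-dimensional grid stores a direction for each axis, so its memory grows with $d$. The algorithm of \cite{ARB} saves this memory by retracing its steps, which a shortest route cannot afford. Nevertheless, a constant amount of memory turns out to be enough.

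Our main result, Theorem \ref{thm:main}, is that $b=2$ and $V=2$ give a shortest route on every grid of dimension $d\ge2$. The agent needs no initialization. It must be told one axis of even length, or that there is none, and nothing else about the side lengths. Both constants are optimal. By Theorem \ref{thm:parity}, $1$ bit fails on large three-dimensional grids whatever the fixed value of $V$. By Theorem \ref{thm:planar}, $V=1$ fails on large planar grids of even order whatever the fixed value of $b$. Corollary \ref{cor:char} gives the exact number of bits for each grid of even order when $V\ge2$, provided that no side has one of four borderline lengths.

We also determine how fast a $1$-bit agent can be, asymptotically, when it knows nothing about the side lengths. With $V=1$ the factor $2$ of \cite{ARB} cannot be improved (Theorem \ref{thm:two}). With $V=2$ a round takes fewer than $(1+1/n_2)|\Q|$ steps, where $n_2$ is the length of the second side (Theorem \ref{thm:near}). Appendix \ref{app:three} shows that a third memory state has a similar effect when $V=1$.

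Our algorithms cut the grid into planar floors and join the routes of the floors along a spanning tree of bounded degree that $\R$ can recognize from the walls it sees. For the $1$-bit lower bound, we show that a route without repeated vertices must have the symmetry of a checkerboard away from the walls. We then show that this symmetry is contradictory where three or more walls meet.

\subsection*{Related Work}

Finite automata cannot explore all planar mazes \cite{Budach}, and the memory needed to explore general graphs grows with their diameter and degree \cite{FIPPP}. Routes of linear length are possible with constant memory if the edges are suitably labelled in advance, and the constant factor has been improved several times \cite{DJSS,Ilcinkas,GKMNZ,Czyzowicz}. An agent that may mark vertices and make random choices can find and follow a Hamiltonian cycle \cite{EB}. Our agent is deterministic and has neither prepared labels nor marks.

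The closest work is \cite{ARB}, whose model we use. Its memoryless algorithms follow Hamiltonian cycles, but they exist only when at most one side exceeds $2V+1$. We borrow two ideas from its $1$-bit algorithm. One is to move along a new axis only where the earlier coordinates form a pattern $(1,\ldots,1,\max)$. The other is to change floors through states that the planar route leaves unused.

Merging copies of a cycle along a tree of small degree is due to Batagelj and Pisanski \cite{BP}; see \cite{Geisler} for a recent account in terms of edge colorings. What we add is a tree and a coloring that an agent can read from its surroundings and one parity bit. Hamiltonian paths of grids are also studied as mixed-radix Gray codes \cite{Mutze,HR}, where the algorithm may read all coordinates. Amarilli et al.\ \cite{Amarilli} generate binary Gray codes with constant auxiliary space. The binary case is the hypercube, on which our agent always knows its position, whereas our difficulty comes from long sides.

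\section{Problem Statement}

Let $\Q=[n_1]\times\cdots\times[n_d]$, where $[n]=\{1,\ldots,n\}$ and all $n_i\ge2$. Two vertices are adjacent when they differ by a unit vector $\pm e_i$. We assume $d\ge2$ throughout and write $N=\max_i n_i$.

The \emph{view} from $x\in\Q$ is the set $\{x'-x : x'\in\Q,\ \|x'-x\|_1\le V\}$. It carries the same information as the numbers $\min(x_i-1,V)$ and $\min(n_i-x_i,V)$. Thus with $V=2$ the agent can test whether $x_i$ equals $1$, $2$, $n_i-1$ or $n_i$. An algorithm with $b$ bits maps a view and one of $2^b$ states to a unit step and a new state. A \emph{configuration} is a vertex together with a state.

\begin{definition}
An algorithm \textbf{patrols} $\Q$ if its run from every configuration visits all vertices. It is \textbf{universal} if it patrols every $d$-dimensional grid. Each run eventually repeats a cycle of configurations, called a \textbf{tour}. The \textbf{period} of the algorithm is the least period of the sequence of positions along a tour, maximized over tours. Its \textbf{cover time} is the number of steps needed to visit all vertices, maximized over initial configurations.
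\end{definition}

Since $\Q$ is bipartite, closed walks have even length. The period of a patrolling algorithm is therefore at least
\[
\opt(\Q):=2\lceil |\Q|/2\rceil .
\]

We bound cover times by the following observation. Suppose a run joins a tour after $t$ steps, and has by then visited the vertices at the $t'$ positions of the tour that precede the joining point. Then it visits all vertices within
\begin{equation}\label{eq:catch}
\text{period}+t-t'
\end{equation}
steps.

\section{Patrolling with Sensing Range 1}

We begin with the resources used in \cite{ARB}, and show that they do not permit a better constant than $2$.

\begin{theorem}\label{thm:two}
Let all sides of $\Q$ be at least $n$, and consider an algorithm that patrols $\Q$ with $1$ bit and $V=1$. If $d=2$, or if the algorithm is universal, then its period and cover time are at least $2(1-16d/n)|\Q|$.
\end{theorem}

\begin{proof}
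We may assume $n>16d$. Fix a tour. It visits each vertex at most twice, and it makes equally many steps in opposite directions. The \emph{depth} of a vertex $x$ is $\min_i\min(x_i-1,n_i-x_i)$. Vertices of positive depth, which we call \emph{interior}, share one view. Let $u_0,u_1$ be the steps taken there in states $0$ and $1$.

\emph{The interior.} Suppose that $u_1\ne-u_0$, or that both states lead to the same state in the interior. Vertices of depth at least $2$ are entered only from the interior, so in either case the set $U$ of steps that the tour takes from them is disjoint from $-U$. These vertices form more than three quarters of $\Q$. The tour thus makes more than $\frac34|\Q|$ steps in $U$ and fewer than $\frac12|\Q|$ steps in $-U$, which is impossible.

Hence $u_1=-u_0$, and the two states are either exchanged or both preserved. If they were exchanged, $\R$ would oscillate forever on reaching depth $2$. After renaming axes and states, state $0$ therefore moves right ($+e_1$), state $1$ moves left, and both are preserved.

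\emph{The ends of the rows.} A \emph{row} is a line parallel to $e_1$. Its depth is computed from the other $d-1$ coordinates, and it is \emph{deep} if this depth is at least $8$. In a row of depth at least $2$, vertices other than the two ends are entered only from the same row. Every visit to a vertex of such a row with $3\le x_1\le n_1-2$ is thus part of a \emph{crossing} from one end to the other.

Record $\R$ whenever it stands at the end of a row. A record has one of four types, given by its side and state. In a row of positive depth, the type determines whether $\R$ steps to an adjacent row, enters its row and comes straight back, or crosses its row. It also determines the change of row and the type of the next record. Let $f$ be the resulting map on types.

Consider a crossing of a deep row. The five records before its starting record lie in rows of depth at least $3$, and three applications of $f$ bring any type onto a cycle of $f$. So the starting record and the two before it have types on a cycle $\Gamma$ of $f$. This cycle meets both sides. All rightward crossings end in the same type, as do all leftward crossings. Hence $\Gamma$ is the same for all deep rows and contains exactly one crossing in each direction. Let $\delta_R$ and $\delta_L$ be the changes of row that $\Gamma$ makes on the right and on the left between crossings. Each side has only two types, so each change is zero or a unit vector.

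\emph{One of $\delta_L,\delta_R$ is zero.} Otherwise $\Gamma$ contains all four types. We cannot have $\delta_L=-\delta_R$, as the tour would be confined to two rows. Hence no step in direction $-\delta_R$ starts in a row of positive depth. For $d=2$ this is impossible for a closed walk through all rows. For a universal algorithm, run the same rules on $[5]\times[m]^{d-1}$. Every deep row is crossed, and each such crossing is immediately preceded or followed by a step $\delta_R$ with an endpoint in that row. This gives at least $\frac12(m-16)^{d-1}$ steps $\delta_R$, against $O(m^{d-2})$ steps $-\delta_R$. For large $m$ this is a contradiction.

It follows that crossings of deep rows come in consecutive pairs, forth and back along the same row. A stretch of the tour that visits all vertices meets such a pair for every deep row, and contains all but at most two of these pairs entirely. There are $M=|\Q|/n_1\ge n$ rows, so its length is at least
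\[
2(n_1-1)\Bigl(M\bigl(1-\tfrac{16(d-1)}{n}\bigr)-2\Bigr)\ge 2\bigl(1-\tfrac{16d}{n}\bigr)|\Q| . \qedhere
\]
\end{proof}

Additional states remove the factor $2$ (Appendix \ref{app:three}). No fixed number of them gives a shortest route, however, because an agent with $V=1$ must touch a wall to notice it.

\begin{theorem}\label{thm:planar}
Let $\Q=[n_1]\times[n_2]$ and $n=\min(n_1,n_2)$. An algorithm with $V=1$ that patrols $\Q$ with period $|\Q|$ has at least $(n-2)/8$ states.
\end{theorem}

\begin{proof}
Assume $n\ge3$ and let $s$ be the number of states. The positions along a tour form a Hamiltonian cycle. Let $z$ be a vertex of depth $\lfloor(n-1)/2\rfloor$. Let $v_0,\ldots,v_T$ be a maximal stretch of interior vertices of the tour that contains $z$, preceded by the boundary vertex $a$ and followed by the boundary vertex $a'$. The path $a,v_0,\ldots,v_T,a'$ cuts the rectangle in two. The rest of the cycle stays on one side of it and contains all other boundary vertices. Hence $a$ and $a'$ are adjacent, and $\|v_T-v_0\|_1\le3$.

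In the interior the state evolves by a fixed map, so the steps are eventually periodic. Let $\mu$ be the average step over a period. For each $t\le T$, the first $t$ steps consist of whole periods and at most $s-1$ other steps, so $\|v_t-v_0-t\mu\|_1\le2(s-1)$. Taking $t=T$ gives $\|T\mu\|_1\le2s+1$, and therefore $\|v_t-v_0\|_1\le4s-1$ for all $t\le T$. Since $v_0$ has depth $1$, we obtain $\lfloor(n-1)/2\rfloor\le4s$.
\end{proof}

\section{Patrolling with 1 Bit of Memory}

We now keep a single bit and let $\R$ see further. The two theorems of this section say that $\R$ can then come close to a shortest route, but in general cannot attain one.

\begin{theorem}\label{thm:parity}
Let $V\ge1$ and $3\le k\le d$. Suppose that $n_1,\ldots,n_k\ge n\ge2V+6$ and that the remaining sides, if any, are odd. Every algorithm that patrols $\Q$ with $1$ bit and sensing range $V$ has period at least $|\Q|+\lfloor(n-2V)/6\rfloor$.
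\end{theorem}

\begin{theorem}\label{thm:near}
There is a universal algorithm with $1$ bit and $V=2$ whose period is less than $(1+1/n_2)|\Q|$. Its cover time exceeds its period by at most $O(N)$.
\end{theorem}

Theorem \ref{thm:parity} applies even to algorithms designed for the given grid. To prove it, suppose that some algorithm has a smaller period, and fix a tour. We may assume that the length of the tour equals the period of its positions. Otherwise the tour consists of all $2|\Q|$ configurations and runs twice around a Hamiltonian cycle. Both states then prescribe the same step everywhere, and we pass to the algorithm that makes these steps and always sets its state to $0$.

Fewer than $\lfloor(n-2V)/6\rfloor$ vertices are visited more than once. So for each $i\le k$ there is a \emph{window} $\{p_i-2,\ldots,p_i+3\}\subseteq[V+1,n_i-V]$ such that every vertex whose $i$th coordinate lies in it is visited exactly once. Such a vertex has a well-defined state, successor and predecessor. Changing a coordinate within its window does not change the view. The four middle values $p_i-1,\ldots,p_i+2$ form the \emph{inner window}.

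\begin{lemma}\label{lem:twins}
Suppose that $u$ and $u+e_i$ have their $i$th coordinates in the window and have the same state. Then both step along axis $i$, in the same direction, and keep their state.
\end{lemma}

\begin{proof}
Follow the tour from both vertices. As long as the steps are perpendicular to $e_i$, the two positions are $u_t$ and $u_t+e_i$, with equal views and states. The tour visits all vertices, so there is a first $t$ at which both step along axis $i$. One of $u_t,u_t+e_i$ is then entered from the other. If $t\ge1$, it is also entered by a perpendicular step, although it is visited only once. So $t=0$. Since one of the two vertices steps to the other, the state is kept.
\end{proof}

\begin{lemma}\label{lem:lines}
On any line parallel to $e_i$, $i\le k$, the four vertices in the inner window have alternating states or equal states. In the second case the tour runs straight through them.
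\end{lemma}

\begin{proof}
Suppose that two adjacent vertices among the six in the window share a state $q$. By Lemma \ref{lem:twins} and symmetry, we may assume that on these six vertices state $q$ steps by $+e_i$ and is kept. Let $u$ be the lowest of the six with state $q$. All those above $u$ have state $q$, so we are done if at most one lies below $u$.

Suppose instead that $u-e_i$ and $u-2e_i$ are in the window. Both have state $1-q$, so by Lemma \ref{lem:twins} they step along the axis and keep their state. They must step by $-e_i$, because $u$ has state $q$. Thus the predecessor $v$ of $u$ lies on another line. Let $q'$ be its state. Since $v$ steps perpendicularly to $e_i$, Lemma \ref{lem:twins} shows that $v-e_i$ and $v+e_i$ have state $1-q'$.

If $v-2e_i$ has state $q'$, it steps to $u-2e_i$, which is already entered from $u-e_i$. If it has state $1-q'$, then by Lemma \ref{lem:twins} this state moves along the line of $v$ and is kept. One of $v\pm e_i$ then enters $v$ in state $1-q'$. Both cases are impossible.
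\end{proof}

\begin{lemma}\label{lem:shift}
Let $t=\pm2e_i$ or $t=\pm e_i\pm e_j$, where $i,j\le k$ are distinct. Let $g$ be an edge such that, in each coordinate changed by $t$, the endpoints of $g$ and of $g+t$ lie in the inner window. Then the tour traverses $g$ and $g+t$ equally often.
\end{lemma}

\begin{proof}
Each of the two edges is traversed at most once. By symmetry it suffices to assume that $g$ is traversed, starting from $u$, and to show that $g+t$ is traversed. This is clear if $u$ and $u+t$ have the same state, which Lemma \ref{lem:lines} guarantees for $t=\pm2e_i$.

For $t=\pm e_i\pm e_j$, consider the $4\times4$ square through $u$ in which coordinates $i$ and $j$ range over their inner windows. If all its lines alternate, then $u$ and $u+t$ again have the same state. Otherwise some line, say parallel to $e_i$, has a constant state $q$. All vertices of the square have the same view, so throughout the square state $q$ steps along axis $i$ and is kept. No line of the square parallel to $e_i$ can then alternate, and the tour runs straight through all four of them. Thus $g$ is parallel to $e_i$, and $g+t$ is traversed as well.
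\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:parity}]
Write vertices as $(x,z)$, where $x$ consists of the first $k$ coordinates. Let $\varepsilon(z)=(-1)^{\sum_i(z_i-1)}$. The remaining sides are odd, so $\sum_z\varepsilon(z)=1$; this also holds for $k=d$. For $j\le k$ put
\[
G_j(x)=\sum_z\varepsilon(z)\cdot\#\bigl\{\text{traversals of the edge }\{(x,z),(x+e_j,z)\}\bigr\},
\]
with $G_j(x)=0$ when $x_j=0$, and put $D_j(x)=G_j(x)+G_j(x-e_j)$.

If some coordinate of $x$ lies in its window, each vertex $(x,z)$ meets exactly two traversals. Add these counts with weights $\varepsilon(z)$. Edges that change only $z$ cancel, leaving
\begin{equation}\label{eq:deg}
\sum_{j\le k}D_j(x)=2 .
\end{equation}
If $x_j=p_j$ and $x_l=p_l$, where $j=l$ is allowed, Lemma \ref{lem:shift} gives
\begin{equation}\label{eq:inv}
G_j(x+e_l)=G_j(x-e_j),\qquad G_j(x+e_l-e_j)=G_j(x),\qquad\text{and so}\quad D_j(x+e_l)=D_j(x).
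\end{equation}

Let $p=(p_1,\ldots,p_k)$. Let $K_i$ be the segment of points with $1\le x_i\le p_i$ whose other coordinates agree with $p$. Let $K_{ij}$ be the rectangle defined in the same way with two free coordinates $i,j$. We evaluate $S=\sum_{i\le k}G_i(p)$ in two ways.

\emph{$S$ equals $1$.} Fix $i$ and choose $l\ne i$. For $x\in K_i$, compare \eqref{eq:deg} at $x$ and at $x+e_l$. By \eqref{eq:inv} the terms with $j\ne i$ agree, so $D_i(x)=D_i(x+e_l)$. The alternating sum of these equations along $K_i$ telescopes to $G_i(p)=G_i(p+e_l)$. By \eqref{eq:inv} the right side is $G_i(p-e_i)$, so $D_i(p)=2G_i(p)$. Now \eqref{eq:deg} at $p$ gives $S=1$.

\emph{$S$ is even.} Work modulo $2$. For $i\ne j$ let $a_{ij}=\sum_{x\in K_i}D_j(x)$. Summing \eqref{eq:deg} over $K_i$, the terms $D_i$ telescope and we get
\begin{equation}\label{eq:row}
G_i(p)\equiv\sum_{j\ne i}a_{ij}.
\end{equation}
Given $i\ne j$, choose a third index $l\le k$. For $x\in K_{ij}$, add \eqref{eq:deg} at $x$ and at $x+e_l$. By \eqref{eq:inv},
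\[
D_j(x)+D_j(x+e_l)\equiv D_i(x)+D_i(x+e_l).
\]
Sum this over $K_{ij}$. The left side telescopes along axis $j$ to $\sum_{x\in K_i}\bigl(G_j(x)+G_j(x+e_l)\bigr)$, which is $a_{ij}$ by \eqref{eq:inv}. In the same way the right side becomes $a_{ji}$. Hence $a_{ij}\equiv a_{ji}$, and summing \eqref{eq:row} over $i$ shows that $S$ is even. This contradicts $S=1$.
\end{proof}

\subsubsection*{$V=2$, 1-bit Patrolling Algorithm}

All our algorithms regard the grid as a product $F\times H$, where $F=[w]\times[h]$ is planar and $H$ is a grid of dimension $d'\ge0$. The sets $F\times\{y\}$ are the \emph{floors}. We write vertices of $F$ as $(c,r)$, for column and row. Right and up mean increasing $c$ and $r$. The agent changes floors only along the following lines.

\begin{definition}
Let $H=[m_1]\times\cdots\times[m_{d'}]$. A \textbf{rail} is a line parallel to the first axis of $H$. A \textbf{spine} is a line parallel to axis $k+1$ of $H$, for some $1\le k<d'$, on which $(y_1,\ldots,y_k)=(1,\ldots,1,m_k)$. Rails and spines are called \textbf{tracks}, and are ordered by increasing coordinate. The vertex $(1,\ldots,1)$ is the \textbf{root}.
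\end{definition}

\begin{lemma}\label{lem:tree}
The tracks are edge-disjoint and form a spanning tree of $H$. Each vertex lies on at most one rail and at most one spine, and the root lies on no spine. With $V\ge1$, the agent can tell which tracks pass through its floor and whether the floor is first or last on them.
\end{lemma}

\begin{proof}
On a spine, $k$ is the index of the first coordinate different from $1$. So the spine through $y$ is unique, and it is found by comparing coordinates with their extreme values. The tree property is clear for $d'\le1$. For $d'\ge2$, each layer with $y_{d'}$ fixed is spanned by a tree of tracks, by induction. Exactly one track is parallel to axis $d'$, and it meets each layer once.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:near}]
Take $w=n_1$ and $h=n_2$. Within a floor, $\R$ uses these rules.
\begin{itemize}
\item If $c=1$: step down into state $0$ when $r>1$, and right into state $1$ when $r=1$.
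\item If $c\ge2$ and the state is $1$: step right when $c<w$. Otherwise switch to state $0$, and step up when $r<h$ and left when $r=h$.
\item If $c\ge2$ and the state is $0$: step left when $c>2$ or $r=h$. Otherwise switch to state $1$ and step up.
\end{itemize}
Thus $\R$ zig-zags upward through columns $2,\ldots,w$, leaves along the top row, and descends column $1$. Every run reaches $(1,1)$, so there is a single tour $C$ of $F$. It visits every vertex once, except that for odd $h$ it visits $w-2$ vertices of the top row twice.

A \emph{junction} consists of a configuration $\theta$ of $C$, with successor $\theta^+$, and two configurations $\theta_\uparrow,\theta_\downarrow$ not on $C$. For rails, let $\theta\to\theta^+$ be the step $(1,2)\to(1,1)$ of $C$. For spines, let it be the step $(w,1)\to(w,2)$. In both cases let $\theta_\uparrow$ be $\theta$ with the bit flipped, and let $\theta_\downarrow$ be $\theta^+$ with the bit flipped. The four vertices involved are distinct, recognizable with $V=2$, and visited once by $C$. In the floors of a track, we override the rules at its junction as follows.
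\begin{enumerate}[label=(J\arabic*)]
\item From $\theta$, step forward along the track into $\theta_\uparrow$. In the last floor, pass to $\theta_\downarrow$ instead.
\item From $\theta_\uparrow$, step to $\theta^+$.
\item From $\theta_\downarrow$, step backward along the track into $\theta_\downarrow$. In the first floor, pass to $\theta^+$ instead.
\end{enumerate}
A passage that changes only the state is carried out together with the next step.

After reaching $\theta$ in one floor of a track, $\R$ now resumes at $\theta^+$ in the cyclically next floor. If the floors of the track belong to different cycles, this merges those cycles into one, at a cost of two steps per edge of the track. By Lemma \ref{lem:tree}, adding the tracks one at a time yields a single tour of $\Q$. Its length is at most
\[
|H|(wh+w-2)+2(|H|-1)<(1+1/h)|\Q| .
\]

It remains to consider an arbitrary start. A run that meets $C$, or a configuration governed by (J1)--(J3), is on the tour within one step. Hence after $O(N)$ steps the run either is on the tour or stands at some $(c,r)$ with $c\ge2$ and $r\ge3$. In the second case it sweeps columns $2,\ldots,w$ of every higher row and joins the tour at $(1,h)$, spending $O(N)$ steps beyond one sweep per row. The tour sweeps the same rows just before $(1,h)$, so \eqref{eq:catch} bounds the cover time.
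\end{proof}

\section{Patrolling with 2 Bits of Memory}

A junction costs extra steps. In this section we join floors at no cost. Suppose two disjoint closed walks contain steps $u\to u'$ and $v\to v'$ along opposite sides of a unit square, in opposite directions. Replacing these steps by $u\to v'$ and $v\to u'$ gives one closed walk of the same total length. We call this a \emph{splice}. Splicing requires adjacent floors to be traversed in opposite directions, and the second bit stores the direction.

\subsubsection*{Grids of Even Order}

Write $\Q=F\times H$ with $F=[w]\times[h]$ and $h$ even. The agent stores an orientation $\sigma$ and a bit $\tau$. We call $\tau$ \emph{correct} if $\tau=r\bmod2$. The basic step is given by Table \ref{tab:floor}. When $\tau$ is correct, the rules for $\sigma=0$ trace a Hamiltonian cycle $C$ of $F$, which zig-zags upward through columns $2,\ldots,w$ and descends column $1$. The rules for $\sigma=1$ trace $C$ in reverse.

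\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
 & $\sigma=0$ & $\sigma=1$\\ \hline\hline
$c=1$ & down if $r>1$, else right & up if $r<h$, else right\\ \hline
$c\ge2$, $\tau=1$ & right if $c<w$, else up & left if $c>2$ or $r=1$, else down\\ \hline
$c\ge2$, $\tau=0$ & left if $c>2$ or $r=h$, else up & right if $c<w$, else down\\ \hline
\end{tabular}
\caption{The step prescribed within a floor.}
\label{tab:floor}
\end{table}

Call rows $1$, $h-1$ and $h$ \emph{marked}. In these rows $\R$ can see whether $\tau$ is correct. We single out four edges of $C$, the \emph{ports}:
\begin{align*}
A_0&=\{(1,h),(2,h)\}, & A_1&=\{(w,h-1),(w,h)\},\\
B_0&=\{(1,h-1),(1,h)\}, & B_1&=\{(w-1,1),(w,1)\}.
\end{align*}
They are distinct even for $w=h=2$, and their endpoints lie in marked rows. The algorithm \texttt{TourEven} goes through the following list until it has made one step.
\begin{enumerate}[label=(E\arabic*)]
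\item Suppose the row is marked and $\tau$ is incorrect. If the table prescribes a horizontal step between two of the columns $2,\ldots,w$, take it. Otherwise correct $\tau$ and continue.
\item Let $g$ be the edge prescribed by the table. If $g=A_i$, look for the rail edge that leaves the current floor forward when $i=\sigma$, and backward when $i\ne\sigma$. If $g=B_i$, do the same for the spine. If that edge exists, step along it and flip $\sigma$.
\item Otherwise traverse $g$, flipping $\tau$ if the step is vertical.
\end{enumerate}
Within a floor the algorithm compares $c$ only with $1,2,w-1,w$, and $r$ only with $1,h-1,h$. Hence $V=2$ suffices.

\begin{lemma}\label{lem:even}
\textup{\texttt{TourEven}} patrols $\Q$ with period $|\Q|$ and cover time at most $|\Q|+2N$.
\end{lemma}

\begin{proof}
The bit $\sigma$ flips exactly when the floor $y$ changes, so $\sigma+\sum_iy_i\bmod2$ is constant during a run. Each value of this constant gives every floor an orientation, with adjacent floors oriented oppositely. Fix either value.

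Suppose first that $\tau$ is correct; it then stays correct. Without (E2), $\R$ would follow an oriented copy of $C$ in each floor. Consider a rail edge from a floor with orientation $\sigma$ forward to a floor with orientation $1-\sigma$. At both of its ends, (E2) assigns this edge to the port $A_\sigma$. The two floors traverse that port in opposite directions, and (E2) performs exactly the splice of these two steps. Spine edges behave in the same way. By Lemma \ref{lem:tree}, different tree edges at one floor use different ports, so the splices do not interfere. As the tracks form a spanning tree, the splices merge all copies of $C$ into one Hamiltonian cycle of $\Q$. Thus every configuration with correct $\tau$ lies on a tour of length $|\Q|$.

Now suppose that $\tau$ is initially incorrect. There are three cases.
\begin{enumerate}[label=(\alph*)]
\item If $c=1$, then $\R$ follows column $1$ to a marked row and corrects $\tau$ within $h$ steps.
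\item If $c\ge2$ and the row is marked, then $\R$ walks against the direction of the oriented cycle $C$. It corrects $\tau$ at the vertex where that cycle enters columns $2,\ldots,w$ of this row. This takes at most $w-2$ steps.
\item If $c\ge2$ and the row is unmarked, then $\R$ finishes its row. It next sweeps columns $2,\ldots,w$ of some number $j\ge0$ of further unmarked rows, going upward if $\sigma=0$ and downward if $\sigma=1$. It then enters a marked row and proceeds as in (b). It joins the tour after at most $(j+2)(w-1)$ steps. No port has an endpoint in an unmarked row, so the $j(w-1)$ positions of the tour before the joining point are exactly the vertices of those $j$ sweeps.
\end{enumerate}
In each case \eqref{eq:catch} gives cover time at most $|\Q|+2N$.
\end{proof}

\subsubsection*{Grids of Odd Order}

Now let all sides be odd. For $1\le k\le d-1$ define
\[
\Q_k=\{x\in\Q : x_1=\cdots=x_{k-1}=1,\ x_k\ge2\}.
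\]
Together with the line $x_1=\cdots=x_{d-1}=1$, these boxes partition $\Q$. In $\Q_k$ we take $r=x_k-1$ as the row, $c=x_{k+1}$ as the column, and $(x_{k+2},\ldots,x_d)$ as the floor. The number of rows, $h=n_k-1$, is even. With $V=2$ the agent sees which box it is in, and it can test whether $r$ is $1$, $h-1$ or $h$. It can therefore run \texttt{TourEven} inside each $\Q_k$. The algorithm \texttt{TourOdd} does so, with two changes.

\emph{The last floor.} The box $\Q_{d-1}$ is a single floor. We attach the remaining line to it as row $0$ and call the result the \emph{last floor}. For $\sigma=0$, the following rules replace Table \ref{tab:floor}, (E1) and (E3) in its rows $0$ and $1$.
\begin{enumerate}[label=(O\arabic*)]
\item If $\tau=1$, step to the other of these two rows and set $\tau=0$.
\item If $\tau=0$ and $c<w$, step right and set $\tau=1$.
\item If $\tau=0$ and $c=w$, step up and keep $\tau=0$.
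\end{enumerate}
For $\sigma=1$, the agent uses throughout the last floor the mirror image, under $c\mapsto w+1-c$, of the rules for $\sigma=0$. The port $B_0$ is not mirrored.

\emph{The links.} Let $1\le k\le d-2$. If $\R$ is about to traverse $B_1$ in the root floor of $\Q_k$, it steps by $-e_k$ instead. If it is about to traverse $B_0$ in the root floor of $\Q_{k+1}$, it steps by $+e_k$ instead. In both cases it keeps $\sigma$ and sets $\tau$ to the parity of the row it enters. This parity is known: the row is row $1$ of $\Q_k$ in the second case, and one of the top two rows of $\Q_{k+1}$ in the first. Steps taken under (E1) are not redirected.

\begin{lemma}\label{lem:odd}
\textup{\texttt{TourOdd}} patrols $\Q$ with period $|\Q|+1$ and cover time at most $|\Q|+1+3N$.
\end{lemma}

\begin{proof}
Give all root floors the same orientation $\sigma_0\in\{0,1\}$, and ignore the links for the moment. By the proof of Lemma \ref{lem:even}, $\R$ follows a Hamiltonian cycle in each $\Q_k$ with $k\le d-2$. The root lies on no spine, so this cycle traverses both $B_0$ and $B_1$ in the root floor.

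In the last floor with $\sigma_0=0$, the agent enters $(1,1)$ with $\tau=1$. Since $w$ is odd, it continues along
\[
(1,1),(1,0),(2,0),(2,1),(3,1),\ldots,(w,1),(w,0),(w,1),(w,2),
\]
and arrives in row $2$ with correct $\tau$. Its closed walk thus covers the last floor with exactly one repeated visit. It traverses $B_0$ once, downward, and $A_1$ once, upward. For $\sigma_0=1$ the walk is the mirror image, and so it traverses $B_0$ once, upward.

Now consider $B_1$ in the root floor of $\Q_k$ and $B_0$ in the root floor of $\Q_{k+1}$. Both edges join $x_{k+1}=n_{k+1}-1$ to $x_{k+1}=n_{k+1}$. The first has $x_k=2$, the second has $x_k=1$, and all their other coordinates equal $1$. They are therefore opposite sides of a unit square. For $\sigma_0=0$ the first is traversed in direction $+e_{k+1}$ and the second in direction $-e_{k+1}$. For $\sigma_0=1$ both directions are reversed. Hence each link is a splice, and $\R$ arrives in the state that the walk it enters has at that point. The links merge the $d-1$ closed walks into a tour of length $|\Q|+1$.

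Outside rows $0$ and $1$ of the last floor, every configuration with correct $\tau$ lies on the tour for one of the two values of $\sigma_0$. From any configuration within these two rows, (O1)--(O3) lead out of them in at most $2w+1$ steps, with correct $\tau$. For the other starts with incorrect $\tau$, cases (a)--(c) in the proof of Lemma \ref{lem:even} apply. In the last floor, case (c) always moves upward and never meets row $1$. Case (a) may descend into row $1$ there, and then the tour is reached within $h+2w+1\le3N$ steps. The bound on the cover time follows from \eqref{eq:catch}.
\end{proof}

Together, the two algorithms give our main result.

\begin{theorem}\label{thm:main}
Every grid graph $\Q$ of dimension $d\ge2$ can be patrolled with $2$ bits of memory and sensing range $V=2$, with period exactly $\opt(\Q)$ and cover time at most $\opt(\Q)+3N$. The algorithm depends on the side lengths only through the index of one even side, or the fact that there is none. Moreover, fixed values of $b$ and $V\ge1$ allow period $\opt(\Q)$ on all such grids if and only if $b\ge2$ and $V\ge2$.
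\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:even} if some side is even, and Lemma \ref{lem:odd} otherwise. For $b\le1$, Theorem \ref{thm:parity} excludes period $\opt(\Q)$ on $[2V+6]^3$. For $V=1$, Theorem \ref{thm:planar} excludes it on $[n]^2$ for every even $n>2^{b+3}+2$.
\end{proof}

On some grids one or both bits can be read from the view. Call a side \emph{short} if its length is at most $2V+1$, and \emph{long} if its length is at least $2V+6$.

\begin{corollary}\label{cor:char}
Let $V\ge2$, let $|\Q|$ be even, and suppose every side is short or long. Among algorithms that may depend on $\Q$, the least number of bits needed to patrol $\Q$ with period $|\Q|$ is
\begin{enumerate}
\item $0$, if at most one side is long and some short side is even;
\item $2$, if at least three sides are long and no short side is even;
\item $1$, in all other cases.
\end{enumerate}
\end{corollary}

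\begin{proof}
The view determines the coordinate along a short side of known length. So \texttt{TourEven} need not store $\tau$ if $h$ is short. It need not store $\sigma$ if all sides of $H$ are short, since it can use $\sigma=\sum_iy_i\bmod2$. If some short side is even, we take it as $h$, and take a long side, if there is one, as $w$. If no short side is even and at most two sides are long, we place all long sides in $F$, with an even one as $h$. Together with Lemma \ref{lem:even}, this gives the upper bounds.

The lower bound in case 2 is Theorem \ref{thm:parity}. That $0$ bits suffice only in case 1 is due to \cite[Theorem 3.1]{ARB}, and it also follows from Lemma \ref{lem:twins}. Indeed, a memoryless tour is a Hamiltonian cycle on which all states are equal, so every vertex in the window of a long axis steps along that axis. This excludes two long sides. With one long side, each edge between two adjacent layers of its window is traversed exactly once. A closed walk crosses this cut an even number of times, so some short side is even. With no long side, some short side is even because $|\Q|$ is.
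\end{proof}

\section{Discussion}

We asked which resources let an agent patrol a grid along a shortest route. In all dimensions $d\ge2$, two bits and sensing range two are enough once the agent is told an even axis or that none exists, and neither number can be lowered in general. For grids of even order whose short sides are odd and whose other sides are long, Corollary \ref{cor:char} shows where the memory goes. The first long side costs one bit, the third costs another, and further long sides cost nothing.

Several questions remain open. Our optimal algorithms use four memory states and our lower bound excludes two; we do not know whether three suffice. We also do not know whether a single universal algorithm, with memory independent of $d$, can achieve period $\opt(\Q)$ on all grids. Corollary \ref{cor:char} leaves out the side lengths $2V+2,\ldots,2V+5$, and for $d\ge3$ Theorem \ref{thm:two} does not cover algorithms tailored to one grid. Finally, our constructions use little about the factor $H$ beyond Lemma \ref{lem:tree}. Finding such trees in other environments is a possible approach to the Cartesian products proposed in \cite{ARB}.

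\appendix
\section{Appendix -- Patrolling with Three Memory States}\label{app:three}

The lower bound of Theorem \ref{thm:two} fails as soon as $\R$ has a third state.

\begin{theorem}
There is a universal algorithm with three states and $V=1$ whose period is less than $(1+1/n_1+1/n_2)|\Q|$.
\end{theorem}

\begin{proof}
Take $w=n_1$ and $h=n_2$, and name the states \emph{right}, \emph{left} and \emph{home}. In state \emph{right} or \emph{left}, $\R$ steps in that direction if it can. If it cannot and $r<h$, it steps up and takes the opposite state. If it cannot and $r=h$, it switches to \emph{home} and acts accordingly. In state \emph{home} it steps left if it can, and otherwise down. At $(1,1)$, where it can do neither, it steps right into state \emph{right}.

Every run in $F$ reaches $(1,1)$ in state \emph{home}. Hence there is a single tour $C$ of $F$, and it covers $F$ in at most $wh+w+h-3$ steps. It visits each of the corners $(1,1)$ and $(w,1)$ once. We use these corners as the junctions for rails and spines, respectively. At each of them, $\theta$ is the configuration on $C$, and $\theta_\uparrow,\theta_\downarrow$ are the other two configurations at that corner. All of these are recognizable with $V=1$.

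Apply (J1)--(J3). As in the proof of Theorem \ref{thm:near}, the copies of $C$ merge into one tour at a cost of two steps per tree edge. Every run joins this tour, since it follows the rules of its floor until it meets $C$ or a configuration governed by (J1)--(J3). The period is at most
\[
|H|(wh+w+h-3)+2(|H|-1)<(1+1/w+1/h)|\Q| . \qedhere
\]
\end{proof}

\end{document}
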